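# What Lost Messages Reveal: A Short Proof and a Correction of the Infeasibility Theorem for Message Passing Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Complexity (MPC), introduced by Kemper, Wollschläger and Günnemann, scores a graph task by the probability that its answer survives random message loss. Their Infeasibility Theorem states that MPC is infinite exactly when the architecture confuses two inputs that need different outputs. However, we show that one direction is false at every depth $L\ge 3$: the losses themselves can tell a hexagon from two triangles. No proof of the full published statement can therefore exist. We repair the definition by counting a run as successful only if it stays successful when more messages arrive. For this measure, we prove the full equivalence for every architecture, depth, graph family and task. The proof needs one induction and one base-$B$ expansion, and uses no outside result. For the original measure, we obtain the valid direction at all depths and both directions for $L\le2$. Finally, we show that at large depth the original measure is governed by graph coverings.

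## 1 Introduction

Message Passing Neural Networks (MPNNs) are a standard tool for learning on graphs. Their power to separate inputs is described by the Weisfeiler-Leman (WL) test [8, 12]. This description says whether a task can be solved, but not how hard it is.

Kemper et al. [7] proposed MPC as a quantitative refinement. They run the WL test with randomly lost messages and ask how likely the result is to determine the answer. Their main theorem connects this measure to expressivity: MPC should be infinite precisely on the inputs at which the architecture must fail. The proof combines a matching of loss patterns between WL-equivalent graphs, an exact simulation of WL based on Deep Sets [13], and the WL upper bound of [8].

The matching does not exist in general, and the theorem fails with it. The cause is that losing a message can *add* information by breaking a symmetry. Once such gains are discounted, no matching is needed, and the theorem becomes a statement about the single run in which nothing is lost.

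Our contributions are:

- We refute the published theorem at every depth $L\ge3$ (§3).
- We give a short, self-contained proof of the same statement for a monotone version of MPC. The two measures coincide for $L\le 2$, and one direction transfers to MPC at all depths (§4).
- We determine when the original MPC is infinite for deep standard MPNNs on connected graphs (§5).

All proofs are in App. A. The proof of the main result is App. A.1, which needs only the definitions.

## 2 Background

**Notation.** Graphs are finite, simple and undirected. A node $u$ has feature $X_u$ and neighborhood $N(u)$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. Fix any family $\mathcal G$ of graphs. An *input* is a pair $x=(G,v)$ with $G\in\mathcal G$ and $v$ a node of $G$. A *task* is a function $f$ on inputs. We set $-\log 0=\infty$.

**Message Passing Framework.** As in [7], an *architecture* $\mathcal M$ consists of a depth $L$ and a transformation $t$. Messages travel on the graph $t(G)$, which contains the nodes of $G$, and all features and neighborhoods below refer to $t(G)$. Standard MPNNs have $t(G)=G$. A *model* $M\in\mathcal M$ is an arbitrary choice of the functions in the recursion

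$$h_u^0=X_u,\qquad h_u^l=\mathrm{upd}^l\Big(\mathrm{agg}\big(\{\!\{\mathrm{msg}_0^l(h_u^{l-1})\}\!\}\uplus\{\!\{\mathrm{msg}_1^l(h_a^{l-1})\mid a\in N(u)\}\!\}\big)\Big).$$

Its output on $x=(G,v)$ is $M(x)=h_v^L$. We call $f$ *infeasible at $x$* if there is an input $y$ such that

$$f(y)\ne f(x)\qquad\text{and}\qquad M(y)=M(x)\ \text{ for all }M\in\mathcal M .$$

**Lossy WL.** Let $\Omega_G$ be the set of messages $(a,u,l)$ with $a\in N(u)\cup\{u\}$ and $1\le l\le L$. The message $(a,u,l)$ survives with probability $1/(|N(u)|+1)$, independently of the others. Write $\mathbf S$ for the random set of survivors.

A *pattern* is a value that $\mathbf S$ takes with positive probability. Equivalently, it is a subset of $\Omega_G$ containing all self-messages of isolated nodes. In particular, $\Omega_G$ is a pattern. A pattern $S$ produces the colors

$$c_u^0(S)=X_u,\qquad c_u^l(S)=\big(m_{uu}^l,\{\!\{m_{au}^l\mid a\in N(u)\}\!\}\big),\qquad m_{au}^l=\begin{cases}c_a^{l-1}(S)&\text{if }(a,u,l)\in S,\\ \bot&\text{otherwise.}\end{cases}$$

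Here $\bot$ is a new symbol. The hash function in [7] is injective, so we omit it and keep colors as nested expressions. The $|N(u)|+1$ values $m^l_{au}$ are the *entries* of $c_u^l(S)$. For $x=(G,v)$, write $c_x(S)=c_v^L(S)$. The lossless color $T_x=c_x(\Omega_G)$ is the usual WL color.

**Definition 2.1 (MPC [7]).** A pattern $S$ *decides* $f$ at $x$ if, for every input $y$ and every pattern $S'$ on the graph of $y$,

$$c_y(S')=c_x(S)\implies f(y)=f(x).$$

The message passing complexity is $\mathrm{MPC}(f,x)=-\log\mathbb P[\mathbf S\text{ decides }f\text{ at }x]$.

This is the definition as it is used in the proofs of [7, App. C]. Their main text differs in two notational details, and reading those literally does not rescue the theorem (App. B).

## 3 Limitations of the Published Theorem

In our notation, the Infeasibility Theorem [7, §4.2] is the claim

$$\mathrm{MPC}(f,x)=\infty\iff f\text{ is infeasible at }x. \tag{1}$$

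The implication from right to left fails on the most familiar WL-equivalent pair.

**Theorem 3.1 (Counterexample).** *Let $\mathcal G$ be any family containing the hexagon $C_6$ and the union $2C_3$ of two triangles, both with all features equal to $1$. Let $f$ indicate whether a node lies on a triangle, and let $x=(C_6,v)$. For standard MPNNs of any depth $L\ge3$, the task $f$ is infeasible at $x$, yet $\mathrm{MPC}(f,x)\le18L\log3$.*

Intuitively, four nodes of the hexagon can lose $0,1,2$ and $3$ messages in the same round. Two rounds later, $v$ sees four different colors from that round. A triangle has only three nodes to supply them.

The faulty step is in the first lemma of [7, App. C.3]. It asserts that if $T_x=T_y$, then every lossy color of $x$ is also a lossy color of $y$. However, one message can occupy several positions in the expression $T_y$, and losing it erases all of them. In $T_x$, the same positions may belong to different messages, which can be lost separately.

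## 4 Monotone Message Passing Complexity

In Theorem 3.1, a pattern with losses decides the task, while the lossless pattern does not. We now exclude successes that depend on a message being lost.

### 4.1 From deciding patterns to sufficient patterns

The notion we need already appears in [7, App. C], as a tool for proving upper bounds.

**Definition 4.1 (Monotone MPC).** A set $S\subseteq\Omega_G$ is *sufficient* for $f$ at $x$ if every pattern containing $S$ decides $f$ at $x$. Define

$$\mathrm{MPC}^\uparrow(f,x)=-\log\mathbb P[\mathbf S\text{ is sufficient for }f\text{ at }x].$$

The random experiment is unchanged. The sufficient patterns form the largest upward-closed family of deciding patterns, so we discard only what monotonicity forces us to discard. In particular,

$$\mathrm{MPC}\le\mathrm{MPC}^\uparrow. \tag{2}$$

### 4.2 Monotone MPC is infinite exactly on infeasible inputs

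An upward-closed family of patterns is nonempty exactly when it contains the lossless pattern. So we only need to know which inputs can produce the color $T_x$.

**Lemma 4.2 (Lossless colors).** *For inputs $x$ and $y$, the following are equivalent:*

- *(a) $T_x=c_y(S')$ for some pattern $S'$;*
- *(b) $M(x)=M(y)$ for all $M\in\mathcal M$;*
- *(c) $T_x=T_y$.*

The main result follows at once.

**Theorem 4.3 (Infeasibility).** *For every architecture, graph family, task $f$ and input $x$,*

$$\mathrm{MPC}^\uparrow(f,x)=\infty\iff f\text{ is infeasible at }x.$$

We next transfer this to the original measure. Up to depth two, no message occupies more than one position in a color, and the repair changes nothing.

**Lemma 4.4 (Shallow architectures).** *If $L\le2$, then $\mathrm{MPC}^\uparrow=\mathrm{MPC}$.*

**Corollary 4.5.** *For the original MPC, the implication from left to right in (1) always holds. The converse holds for all architectures of depth $L$, all families and all tasks if and only if $L\le2$.*

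The repair also keeps the other structural properties stated in [7]. By (2), every lower bound on MPC holds for $\mathrm{MPC}^\uparrow$. The arguments of [7] for the remaining properties carry over.

**Lemma 4.6 (Preserved properties).** *For tasks $f,g$ and every input $x$:*

1. *If $g$ is a function of $f$, then $\mathrm{MPC}^\uparrow(g,x)\le\mathrm{MPC}^\uparrow(f,x)$, and likewise for MPC.*
2. *If $S$ is sufficient for $f$ at $x$, then $\mathrm{MPC}^\uparrow(f,x)\le-\log\mathbb P[S\subseteq\mathbf S]$.*
3. *The joint task satisfies $\mathrm{MPC}^\uparrow((f,g),x)\le\mathrm{MPC}^\uparrow(f,x)+\mathrm{MPC}^\uparrow(g,x)$.*

## 5 MPC at Large Depth: Coverings Replace WL Equivalence

We now ask what an infinite value of the original MPC does express. An input $(G',w)$ *covers* $(G,v)$ if there is a feature-preserving map $\varphi$ from the nodes of $G'$ to those of $G$, with $\varphi(w)=v$, that sends each $N(a)$ bijectively onto $N(\varphi(a))$.

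**Theorem 5.1 (Coverings).** *Let $\mathcal G$ consist of connected graphs with at most $n$ nodes, and consider standard MPNNs of depth $L\ge2n$. Then $\mathrm{MPC}(f,x)=\infty$ if and only if some input $y$ with $f(y)\ne f(x)$ covers $x$.*

The gap between this condition and infeasibility is large.

**Corollary 5.2.** *In the setting of Theorem 5.1:*

1. *If all graphs have exactly $n$ nodes, every isomorphism-invariant task has finite MPC at every input.*
2. *For $\mathcal G=\{C_3,C_4\}$ with all features $1$ and $L\ge 8$, triangle membership has finite MPC at every input, although no model computes it.*

Part 2 also refutes the lemma following the Infeasibility Theorem in [7], which states that a task with everywhere finite MPC is computed by some model.

## 6 Limitations & Future Work

Theorem 4.3 has the full generality of the published statement, but it concerns a modified measure. For the original measure we prove less than (1), as Theorem 3.1 requires. Like [7], we allow arbitrary message and update functions and make no claim about numerical precision or training. We have not re-examined the experiments of [7], and our counterexample does not contradict the correlations reported there.

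The depth $2n$ in Theorem 5.1 is not optimized. We also leave open how far apart the two measures can be when both are finite.

## 7 Related Work

**Message passing complexity.** The framework, statement (1) and sufficient sets are due to Kemper et al. [7]. So is the idea of using the lossless run for the valid direction. Their proof of the task triangle inequality treats deciding and sufficient patterns as the same, which suggested Definition 4.1. We know of no other proof or earlier correction of (1).

**WL and unfolding trees.** The equivalence of (b) and (c) in Lemma 4.2 is classical [8, 12], and both papers encode multiplicities as digits. The view of WL colors as unfolding trees is also standard; see [4]. We claim no novelty for these ingredients. The simplification is that monotonicity removes the matching of patterns, and that only two graphs need to be encoded at a time. The latter removes the need for Deep Sets [13] or for any countability assumption on features.

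**Randomness as symmetry breaking.** The closest precedent for Theorem 3.1 is DropGNN [10], which separates WL-equivalent unions of cycles by deleting random nodes. Random features have a similar effect [1, 11], and Nerem et al. [9] study its limits across graph sizes. Our counterexample shows that this known effect also occurs in lossy WL.

**Anonymous networks.** Lifting an execution along a covering is Angluin's argument [2]; see also [3]. Emek et al. [5] relate randomization in anonymous networks to locally distinct labels. Theorem 5.1 adapts these ideas to message loss.

## 8 Conclusion

Random message loss can reveal structure that no MPNN detects, so the Infeasibility Theorem fails from depth three onward. Counting only sufficient patterns restores the theorem in full generality. It also reduces the proof to an inspection of the lossless run.

## A Proofs

### A.1 When monotone MPC becomes infinite

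**Proof of Lemma 4.2.**

*(a) ⇒ (b).* Fix a model. Evaluate colors that contain no $\bot$ by $e_0(X)=X$ and

$$e_l\big(p,\{\!\{q_1,\dots,q_d\}\!\}\big)=\mathrm{upd}^l\Big(\mathrm{agg}\{\!\{\mathrm{msg}_0^l(e_{l-1}p),\ \mathrm{msg}_1^l(e_{l-1}q_1),\dots,\mathrm{msg}_1^l(e_{l-1}q_d)\}\!\}\Big).$$

If $c_u^l(S)$ contains no $\bot$, its entries are the round-$(l-1)$ colors of $u$ and of all its neighbors, and these contain no $\bot$ either. By induction on $l$, it follows that $e_l(c_u^l(S))=h_u^l$. Since $T_x=c_y(S')$ contains no $\bot$, we get $M(x)=e_L(T_x)=M(y)$.

*(b) ⇒ (c).* For $L=0$, both statements say that the two features agree. Let $L\ge1$, and let the integer $B$ exceed the total number of nodes in the two message passing graphs. In each round $l$, give the lossless colors occurring in the two graphs distinct numbers from $\{1,\dots,B-1\}$. Let $i_u^l$ be the number of the color of $u$, and consider

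$$i_u^{l-1}+\sum_{a\in N(u)}B^{\,i_a^{l-1}}.$$

In base $B$, digit $0$ of this integer is $i_u^{l-1}$, and digit $j\ge1$ counts the neighbors whose color has number $j$. The integer therefore determines $i_u^l$.

Take $\mathrm{msg}_0^l(i)=i$, $\mathrm{msg}_1^l(i)=B^i$ and sum aggregation, and let $\mathrm{upd}^l$ map the integer to $i_u^l$. In layer $1$, the message functions first replace a feature by its number. Extend all functions arbitrarily to other arguments. This model outputs the numbers of $T_x$ and $T_y$, so (b) gives $T_x=T_y$.

*(c) ⇒ (a).* Take the lossless pattern. ∎

**Proof of Theorem 4.3.** If $\Omega_G$ decides $f$ at $x$, it is a sufficient pattern, and it has positive probability. If it does not, no pattern is sufficient, because $\Omega_G$ contains them all. Hence

$$\begin{aligned}
\mathrm{MPC}^\uparrow(f,x)=\infty
&\iff\Omega_G\text{ does not decide }f\text{ at }x\\
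&\iff T_x=c_y(S')\text{ for some }y,S'\text{ with }f(y)\ne f(x)\\
&\iff f\text{ is infeasible at }x,
\end{aligned}$$

where the last step is Lemma 4.2. ∎

### A.2 The counterexample

**Proof of Theorem 3.1.** Both $C_6$ and $2C_3$ are $2$-regular with the same constant feature. By induction on the layer, every model assigns the same state to all twelve nodes. So $f$ is infeasible at $x$.

Label the hexagon cyclically by $\mathbb Z_6$, with $v=0$. Each node receives three messages per round. Choose a pattern $S$ in which the nodes $-1,0,1,2$ lose $0,1,2,3$ incoming messages, respectively, in round $L-2\ge1$, and nothing else is lost. The round-$(L-2)$ colors of these four nodes are distinct, since they have different numbers of entries equal to $\bot$.

The last two rounds are lossless. Thus $c_x(S)$ has three entries, each of which has three entries of its own. These nine second-level entries are the round-$(L-2)$ colors of the nodes $-2,\dots,2$, with repetitions. They take at least four values.

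Suppose that $c_y(S')=c_x(S)$ for an input $y=(G',w)$ with $w$ on a triangle. Counting entries shows that $w$ and its neighbors all have degree two, so the triangle is the whole component of $w$. None of the nine second-level entries is $\bot$, so each is the round-$(L-2)$ color of one of these three nodes. They take at most three values, a contradiction.

Hence $S$ decides $f$ at $x$. The hexagon has $18L$ messages, each surviving with probability $1/3$, so $\mathbb P[\mathbf S=S]\ge3^{-18L}$. ∎

### A.3 Comparing the two measures

**Proof of Lemma 4.4.** We show that every deciding pattern is sufficient. Let $S\subseteq R$ be patterns, and suppose that $R$ does not decide $f$ at $x$. Then $c_x(R)=c_y(R')$ for some pattern $R'$ and some $y=(G',w)$ with $f(y)\ne f(x)$.

Since $L\le2$, different positions in $c_y(R')$ belong to different messages. Indeed, the first-level positions belong to the messages $(u,w,L)$ for distinct $u$. If $L=2$, the second-level positions belong to the messages $(a,u,1)$ for distinct pairs $(a,u)$.

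The color $c_x(S)$ arises from $c_x(R)$ by replacing the entries at some positions with $\bot$. Remove from $R'$ the messages at the corresponding positions of $c_y(R')$, and call the result $S'$. No other position is affected, so $c_y(S')=c_x(S)$.

Because $S$ is a pattern, each replaced entry belongs to a color with at least two entries. So no removed message is addressed to an isolated node, and $S'$ is a pattern. Hence $S$ does not decide $f$ at $x$ either. ∎

**Proof of Corollary 4.5.** If MPC is infinite, so is $\mathrm{MPC}^\uparrow$ by (2), and Theorem 4.3 gives infeasibility. For $L\le2$, the converse follows from Lemma 4.4 and Theorem 4.3. For $L\ge3$, it fails by Theorem 3.1. ∎

**Proof of Lemma 4.6.**

1. A pattern that decides $f$ also decides $g$. Hence a set sufficient for $f$ is sufficient for $g$.
2. Every superset of a sufficient set is sufficient.
3. A pattern is sufficient for $(f,g)$ exactly when it is sufficient for both $f$ and $g$. Harris's inequality [6] states that upward-closed events $A,A'$ in finitely many independent bits satisfy $\mathbb P[A\cap A']\ge\mathbb P[A]\,\mathbb P[A']$. Apply it to the two sufficiency events and take negative logarithms. ∎

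### A.4 Connection of MPC to coverings

**Proof of Theorem 5.1.** Write $x=(G,v)$. Suppose first that $y$ covers $x$ through $\varphi$ and that $f(y)\ne f(x)$. Lift any pattern $S$ on $G$ to

$$S'=\{(a,b,l)\in\Omega_{G'}\mid(\varphi(a),\varphi(b),l)\in S\}.$$

This is a pattern because $\varphi$ preserves degrees. Induction on $l$ gives $c_a^l(S')=c_{\varphi(a)}^l(S)$ for all $a$. So no pattern decides $f$ at $x$, and MPC is infinite.

Conversely, suppose that MPC is infinite. The idea is to use losses to name the nodes of $G$. Number them $1,\dots,k$, where $k\le n$. Let $S$ be the pattern in which node $i$ loses the messages from all its neighbors in round $i$, and nothing else is lost.

All self-messages survive, so repeatedly taking the first entry of $c_u^n(S)$ recovers every earlier color of $u$. This reveals $X_u$. If $k\ge2$, every node has a neighbor, so it also reveals the round in which $u$ lost messages. Hence the colors $\lambda_u=c_u^n(S)$ are pairwise distinct, which is trivial if $k=1$.

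Since $S$ does not decide $f$ at $x$, there are $y=(G',w)$ and $S'$ with $f(y)\ne f(x)$ and $c_y(S')=c_x(S)$. The pattern $S$ loses nothing after round $n$. For $l>n$, an equality $c_a^l(S')=c_u^l(S)$ therefore implies

$$c_a^{l-1}(S')=c_u^{l-1}(S),\qquad\{\!\{c_b^{l-1}(S')\mid b\in N(a)\}\!\}=\{\!\{c_z^{l-1}(S)\mid z\in N(u)\}\!\}. \tag{3}$$

Call a node $a$ of $G'$ *matched in round $l$* if $c_a^l(S')=c_u^l(S)$ for some $u$. By (3), if $a$ is matched in round $l>n$, then $a$ and all its neighbors are matched in round $l-1$. The node $w$ is matched in round $L\ge2n$, and every node of $G'$ is within distance $n-1$ of $w$. So every node $a$ is matched in round $n+1$, to some node $\varphi(a)$.

Apply (3) with $l=n+1$. The first equality gives $c_a^n(S')=\lambda_{\varphi(a)}$. This determines $\varphi(a)$ uniquely and, by taking first entries, shows that $X_a=X_{\varphi(a)}$. Since the $\lambda_u$ are distinct, the second equality says that $\varphi$ maps $N(a)$ bijectively onto $N(\varphi(a))$. Finally, iterating the first equality from round $L$ gives $c_w^n(S')=\lambda_v$, so $\varphi(w)=v$. Thus $y$ covers $x$. ∎

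**Proof of Corollary 5.2.** In a covering, the edges between the preimages of two adjacent nodes form a perfect matching. Since $G$ is connected, all preimages have the same size, so the order of $G$ divides that of $G'$. If the orders agree, the covering is an isomorphism, which gives part 1.

Neither of $3$ and $4$ divides the other, and triangle membership is constant on each of $C_3$ and $C_4$. So MPC is everywhere finite in part 2. Both graphs are $2$-regular with the same constant feature, so every model gives the same output at all seven nodes. ∎

## B Other Readings of the Definition

For the first two readings, let $L=1$ and $f(G,v)=X_v$. Let $\mathcal G$ consist of two single edges, one with both features $\alpha$ and one with both features $\beta\ne\alpha$. This task is nowhere infeasible for standard MPNNs.

**Quantification of the seed.** The main text of [7] places a universal quantifier on the sampled seed inside the probability, while their App. C does not. Read literally, it requires *every* pattern to decide. The empty pattern gives the same color on both edges, so MPC would be infinite and (1) would fail.

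**The value of a lost message.** In [7], a lost message is written as $0$, and the proof treats it as different from every color. We made this explicit with $\bot$. If a lost message could equal the feature $\alpha=0$, every color of the first edge would equal the color of the second edge under the empty pattern. Again (1) would fail.

**Independent losses at each position.** One could instead change the experiment. Start from the expression $T_x$, and in each occurrence of a color with $d+1$ entries, keep each entry independently with probability $1/(d+1)$, replacing it by $\bot$ otherwise. This differs from [7], which draws one random bit per message, but it also makes (1) true, by the same lemma.

Indeed, the law of the outcome now depends only on $T_x$. If $f$ is infeasible at $x$, Lemma 4.2 gives an input with a different value of $f$ and the same law, so no outcome decides $f$. Otherwise, consider the outcome $T_x$, which has positive probability. It contains no $\bot$, so it arises at $y$ only if $T_y=T_x$. By Lemma 4.2, this forces $f(y)=f(x)$, and the complexity is finite.
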